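# Adaptively chosen design improves the rate of convergence for the output density of a noiseless simulation model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ have a known, smooth and positive density on $[0,1]^d$, $d\ge2$. Let $m:\mathbb R^d\to\mathbb R$ be both $(p,C)$-smooth and $(d,C)$-smooth, where $p\ge d$. The density of $m(X)$ is to be estimated in $L_1$ from $n$ exact values of $m$, taken at points chosen without randomization. This density is only assumed to be bounded, and $m$ may have critical points. For $d\le p<d+1/\max\{d-2,1\}$ the minimax rate of convergence is shown to be

$$n^{-\min\{\frac{p-1}{d},\,\frac{p}{d(d-1)}\}}\ \text{ for fixed design}\qquad\text{and}\qquad n^{-\min\{\frac{p-1}{d},\,\frac{p}{(d-1)^2}\}}\ \text{ for adaptively chosen design.}$$

In this range adaptivity therefore gains a power of $n$ exactly when $d\ge3$. If $p\ge d$ and $p>(d-1)^2$, the minimax rate for adaptively chosen design is shown to be $n^{-(p-1)/d}$.

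*AMS classification:* Primary 62G07; secondary 62K05, 62C20.

*Key words and phrases:* Adaptive design, critical points, density estimation, $L_1$ error, minimax rate of convergence, surrogate model.

## 1 Introduction

In this article a function $m:\mathbb R^d\to\mathbb R$ is observed without error at $n$ points

$$z_1,\quad z_2=z_2(z_1,m(z_1)),\quad\dots,\quad z_n=z_n\big(z_1,m(z_1),\dots,z_{n-1},m(z_{n-1})\big).\tag{1}$$

Such a design is called *adaptively chosen*. It is called *fixed* if the points do not depend on $m$. Randomized designs are not considered.

Kohler (2014) showed that a $(p,C)$-smooth function can be recovered from these data with $L_1$ error of order $n^{-p/d}$, and that this rate is optimal. His estimate $m_n$ is a spline built on an equidistant grid, so the freedom offered by (1) does not improve the rate. His motivation was a simulation model with random input $X$, in which $m_n(X)$ serves as a cheap substitute for $m(X)$ when the density of $m(X)$ is estimated. This raises the question studied here: *is adaptivity also useless for the density of $m(X)$?*

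Smoothness is measured as in Kohler (2014).

**Definition 1** *Write $p=k+\beta$ with $k\in\mathbb N_0$ and $\beta\in(0,1]$. A function $m$ is $(p,C)$-smooth if all its partial derivatives $\partial^\alpha m$ of order $k$ exist and fulfill $|\partial^\alpha m(x)-\partial^\alpha m(z)|\le C\|x-z\|^\beta$ for $x,z\in\mathbb R^d$.*

Throughout the article $p\ge d\ge2$, and the distribution $\mu$ of $X$ satisfies the following condition.

**(A)** $\mu$ is concentrated on $[0,1]^d$. There it has a strictly positive density $f$, which is the restriction of a $(p-1,L)$-smooth function for some $L>0$.

The uniform distribution is an example. For $B,C>0$ let $\mathcal G$ be the class of all $m$ such that

- $m$ is both $(p,C)$-smooth and $(d,C)$-smooth, and
- $m(X)$ has a density $g$ with $g\le B$.

For $p=d$ the two smoothness conditions coincide. For $p>d$ the second one bounds the derivatives of order $d$. The value $p=d$ is the borderline of Sard's theorem: the critical values of a $(d,C)$-smooth function form a null set (Bates (1993)), whereas $d-1$ continuous derivatives do not suffice (Whitney (1935)).

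An estimate is a finite signed measure $\hat\nu_n$ computed from the data. Its error is the total variation norm $\|\hat\nu_n-m_\#\mu\|$, where $m_\#\mu$ is the distribution of $m(X)$. If $\hat\nu_n$ has a density $g_n$, this error is $\int|g_n-g|$. In general the absolutely continuous part of $\hat\nu_n$ is a density estimate whose $L_1$ error is at most as large. The quantities of interest are

$$R_n^{\rm ad}=\inf\sup_{m\in\mathcal G}\|\hat\nu_n-m_\#\mu\|,$$

where the infimum is over all designs (1) and all estimates, and its analogue $R_n^{\rm fix}$ for fixed designs. Designs and estimates may depend on $\mu$, $p$, $B$ and $C$.

Density estimates based on a surrogate of $m$ were studied by Devroye, Felber and Kohler (2013), Felber, Kohler and Krzyżak (2015) and Bott, Felber and Kohler (2015). They smooth artificial data with a kernel, and their rates rest on smoothness of $g$. The closest earlier work is Ditkowski, Fibich and Sagiv (2020). For integer $p$ they obtain the rate $n^{-(p-1)/d}$ from a spline on a fixed grid, provided that $\|\nabla m\|$ is bounded away from zero. Their Remark 4.10 leaves open, already in one dimension, what happens without this condition. Total variation bounds for images of measures under polynomials and some other maps can be found in Davydov (2016) and Bogachev, Kosov and Zelenov (2018). For linear problems on convex symmetric classes it is classical that adaptivity does not improve deterministic rates (cf. Novak (1996)). The present problem is not linear.

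In the sequel it is shown that critical points do matter and that adaptivity does help. For $p=d$ the minimax rates are as follows.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| fixed design | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/(d-1)}$ |
| adaptively chosen design | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-d/(d-1)^2}$ |

So at $p=d$ the rate $n^{-(p-1)/d}$ survives the presence of critical points in dimension two. In dimension three it survives only with an adaptive design, and in higher dimensions it is lost for every design (1).

The main new tool is Lemma 2. It shows that a bounded output density forces the number of dyadic cubes of side $\ell$ on which $\|\nabla m\|=O(\ell^{d-1})$ to grow at most like a power of $\log(1/\ell)$.

The following notation is used. Lebesgue measure is $\lambda$, and $\mu_Q$, $\lambda_Q$ are the restrictions of $\mu$, $\lambda$ to a set $Q$. The dyadic subcubes of $[0,1]^d$ with side $2^{-j}$ (of *level* $j$) form the set $\mathcal D_j$. A cube $Q$ has center $x_Q$ and side $\ell_Q$, and $\mathcal D_s(Q)$ consists of its dyadic subcubes with side $2^{-s}\ell_Q$. The elements of $\mathcal D_1(Q)$ are the *children* of $Q$. The derivative in direction $v$ is $\partial_v$, and $\|\nabla^iu(x)\|=\max_{\|v\|=1}|\partial_v^iu(x)|$. The letter $c$ denotes positive constants which may change from line to line and depend only on $d,p,B,C$ and $f$.

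Section 2 contains the estimates and the main results. They are proved in Section 3.

## 2 Main results

All our estimates have the form $\hat\nu_n=(m_n)_\#\mu$ for a piecewise polynomial $m_n$. No smoothing is applied, and the construction of $m_n$ uses neither $\mu$ nor $B$.

We begin with a fixed design. Set $M=\lfloor p\rfloor$ and let $j$ be the largest integer with $(M2^j+1)^d\le n$. Let $m_n$ be the spline estimate of Kohler (2014) with degree $M$ and knot distance $2^{-j}$. It is a polynomial on each cube of $\mathcal D_j$, and by Theorem 1 of that paper $\|m_n-m\|_{\infty,[0,1]^d}\le c\,2^{-jp}$. Only these two properties will be used.

**Theorem 1** *Let $2\le d\le p<d+1$ and assume (A). For sufficiently large $n$ the spline estimate satisfies*

$$\sup_{m\in\mathcal G}\|(m_n)_\#\mu-m_\#\mu\|\le c\cdot n^{-\min\{\frac{p-1}{d},\frac{p}{d(d-1)}\}}.$$

Next we define an adaptive design. After dividing $m$ by $C$ we may assume $C=1$. Fix a set of $N_0$ points in $[0,1]^d$ which is unisolvent for polynomials of total degree at most $M$. For a dyadic cube $Q$ let $P_Q$ be the polynomial of this degree which interpolates $m$ at the rescaled copy of these points in $Q$. Set

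$$a_i(Q)=\ell_Q^i\,\|\nabla^iP_Q(x_Q)\|\quad(1\le i\le d-1),\qquad a_d(Q)=\ell_Q^d.$$

Let $K=K(d,p)$ be the constant fixed in the proof of Lemma 1. For $1\le i\le d-1$ we call $Q$ *$i$-stable* if

$$a_i(Q)\ge K\max\{a_{i+1}(Q),\dots,a_d(Q)\}.$$

The *type* of $Q$ is the smallest $i$ for which some dyadic cube $R\supseteq Q$ is $i$-stable. In this case we take the largest such $R$ and put $A(Q)=\|\nabla^iP_R(x_R)\|$. If there is no such $i$, then $Q$ has type $d$ and is called *flat*. The type of a child never exceeds that of its parent. Define

$$e(Q)=\begin{cases}\ell_Q^{d-1}\big(\ell_Q^p/A(Q)\big)^{1/i}&\text{if $Q$ has type }i\le d-1,\\ \ell_Q^d&\text{if $Q$ is flat,}\end{cases}\qquad \bar e(Q)=\min\{e(Q),\ell_Q^p\}.$$

The design has two stages.

1. Compute $P_Q$ for all cubes of level at most $j_0$, where $j_0$ is as large as $n/2$ evaluations allow. Start with the partition $\mathcal D_{j_0}$.
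2. Repeat the following step $n'=\lfloor n/(2^{d+1}N_0)\rfloor$ times. Choose a cube of the current partition with maximal $\bar e$, replace it by its children, and compute their interpolation polynomials.

On each cube $Q$ of the final partition set $m_n=P_Q$. Splitting by an error indicator goes back to Birman and Solomyak (1967). Here the indicator bounds the mass of a thin layer around a level set of $m$.

**Theorem 2** *Let $2\le d\le p$, assume (A), and let $m_n$ be the adaptive estimate just defined. For sufficiently large $n$,*

$$\sup_{m\in\mathcal G}\|(m_n)_\#\mu-m_\#\mu\|\le\begin{cases}c\cdot n^{-\min\{\frac{p-1}{d},\frac{p}{(d-1)^2}\}}&\text{if }p<d+1,\\[2pt] c\cdot n^{-(p-1)/d}&\text{if }p>(d-1)^2.\end{cases}$$

Our last theorem gives lower bounds.

**Theorem 3** *Let $2\le d\le p$, let $B,C>0$ and assume (A). The following bounds hold for all $n\in\mathbb N$.*

*a) $R_n^{\rm fix}\ge R_n^{\rm ad}\ge c\cdot n^{-(p-1)/d}$.*

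*b) If $d\ge3$ and $p<d+\frac1{d-2}$, then*

$$R_n^{\rm ad}\ge c\cdot n^{-\frac{p}{(d-1)^2}}\qquad\text{and}\qquad R_n^{\rm fix}\ge c\cdot n^{-\frac{p}{d(d-1)}}.$$

Together the three theorems yield the following result.

**Corollary 1** *Assume (A) and let $B,C>0$. If $2\le d\le p<d+1/\max\{d-2,1\}$, then*

$$R_n^{\rm fix}\asymp n^{-\min\{\frac{p-1}{d},\frac{p}{d(d-1)}\}}\qquad\text{and}\qquad R_n^{\rm ad}\asymp n^{-\min\{\frac{p-1}{d},\frac{p}{(d-1)^2}\}}.$$

*If $p\ge d\ge2$ and $p>(d-1)^2$, then $R_n^{\rm ad}\asymp n^{-(p-1)/d}$.*

This determines the adaptive rate for all $p\ge2$ if $d=2$, and for all $p\ge3$ except $p=4$ if $d=3$. Outside the ranges of Corollary 1 the exact rates are not determined here.

## 3 Proofs

### 3.1 Auxiliary results

In Sections 3.1 to 3.3 we assume $C=1$ and fix $m\in\mathcal G$. By (A), every interval $I$ satisfies

$$\lambda\{x\in[0,1]^d:m(x)\in I\}\le B\,\lambda(I)/\min f.\tag{2}$$

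**Lemma 1** *Let $Q$ be a dyadic cube with side $\ell$.*

*a) If $Q$ is flat, then $\|\nabla m\|\le c\,\ell^{d-1}$ on $Q$.*

*b) If $Q$ has type $i\le d-1$ and $A=A(Q)$, then $\ell^{d-i}\le A$. Moreover $\|\nabla^im\|\le2A$ on $Q$, and $|\partial_v^im|\ge A/2$ on $Q$ for some unit vector $v$.*

*c) If $Q$ has type $i\in\{2,\dots,d-1\}$, then at most $c\,2^{s(d-1)}$ cubes of $\mathcal D_s(Q)$ have type $i$.*

*d) We have $e(Q)\le\ell^d$, and $e(Q')\le e(Q)$ for every dyadic $Q'\subseteq Q$.*

**Proof.** Interpolation reproduces Taylor polynomials, and all norms on polynomials of degree at most $M$ are equivalent. Hence, with $c_0=c_0(d,p)$,

$$\|m-P_Q\|_{\infty,Q}\le c_0\ell^p,\qquad\sup_Q\|\nabla^l(m-P_Q)\|\le c_0\ell^{d-l}\quad(1\le l\le d-1).\tag{3}$$

Expanding $\nabla^lm$ around $x_Q$ and using (3) we get, with $c_1=c_1(d,p)$,

$$\ell^l\,\|\nabla^lm(x)-\nabla^lP_Q(x_Q)\|\le c_1\max\{a_{l+1}(Q),\dots,a_d(Q)\}\quad(x\in Q).\tag{4}$$

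We set $K=4(1+c_0+c_1)$.

a) A flat cube is not $i$-stable for any $i$. Downward induction gives $a_i(Q)\le K^{d-i}\ell^d$, and (4) yields the claim.

b) Let $R\supseteq Q$ be the $i$-stable cube which defines $A$. Then $\ell_R^{d-i}\le A/K$. By (4) we have on $R$

$$\|\nabla^im-\nabla^iP_R(x_R)\|\le A/4,\qquad\|\nabla^lm\|\le A\ell_R^{i-l}/2\quad(i<l\le d-1).$$

This proves b). Together with (3) it also shows that every dyadic $Q'\subseteq R$ satisfies

$$\tfrac12A\ell_{Q'}^i\le a_i(Q')\le2A\ell_{Q'}^i,\qquad a_l(Q')\le A\ell_{Q'}^i\quad(i<l\le d).\tag{5}$$

c) Let $Q'\in\mathcal D_s(Q)$ have type $i$ and side $\ell'$. It is not $(i-1)$-stable, so $a_{i-1}(Q')\le2KA\ell'^{\,i}$ by (5). Now (4) gives $|\partial_v^{i-1}m|\le cA\ell'$ on $Q'$. By b), on each line in direction $v$ this inequality holds in $Q$ only on a set of length at most $c\ell'$. So the cubes in question have total volume at most $c\ell'\ell^{d-1}$.

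d) For type $i\le d-1$ we have $e(Q)=\ell^d(\ell^{p-i}/A)^{1/i}$, and $\ell^{p-i}\le A$ by b). Hence $e(Q)\le\ell^d$.

Let $Q'$ be a child of $Q$ with side $\ell'$. The inequality $e(Q')\le e(Q)$ is clear if $Q$ is flat or if both cubes have the same type. Otherwise $Q'$ has a type $i'<i$ and is the largest $i'$-stable cube containing $Q'$. By (5), $A(Q')\ell'^{\,i'}\ge Ka_i(Q')\ge A\ell'^{\,i}$. Therefore

$$e(Q')\le\ell'^{\,d}(\ell'^{\,p-i}/A)^{1/i'}\le\ell'^{\,d}(\ell'^{\,p-i}/A)^{1/i}\le e(Q).\qquad\square$$

The counting step in the next proof is familiar from the theory of the pathwidth of trees (cf. Ellis, Sudborough and Turner (1994)).

**Lemma 2** *There is an integer $N$, depending only on $d,p,B$ and $\min f$, such that for every $j$ at most $c\,(j+1)^N$ cubes of level at most $j$ are flat.*

**Proof.** The parent of a flat cube is flat. So the flat cubes of level at most $j$ form a tree $\mathcal T$, which we may assume to be nonempty. With $\eta=2^{-d-1}$ set

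$$I_Q=\big\{y\in\mathbb R:\ \eta\le\lambda(Q\cap\{m\le y\})/\lambda(Q)\le1-\eta\big\}\quad(Q\in\mathcal T).$$

By (2) this is a compact interval of positive length. If $Q'\in\mathcal T$ is a child of $Q$, then a median of $m$ on $Q'$ belongs to both $I_{Q'}$ and $I_Q$. So the intervals of adjacent vertices intersect.

*In the first step we show that the intervals have bounded overlap.* Let $y$ be an interior point of $I_Q$, and let $\epsilon>0$ be so small that $y+\epsilon\in I_Q$. The function $u=\min\{(m-y)_+,\epsilon\}/\epsilon$ takes each of the values $0$ and $1$ on a subset of $Q$ of volume at least $\eta\lambda(Q)$. The $L_1$ Poincaré inequality on $Q$ gives $\ell_Q\int_Q\|\nabla u\|\ge c\,\ell_Q^d$, that is,

$$\ell_Q^{1-d}\int_{Q\cap\{y<m<y+\epsilon\}}\|\nabla m(x)\|\,dx\ge c\,\epsilon.\tag{6}$$

Applying Lemma 1 a) to the smallest cube of $\mathcal T$ containing $x$, and summing a geometric series, we get for almost all $x$

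$$\sum_{Q\in\mathcal T:\,x\in Q}\ell_Q^{1-d}\,\|\nabla m(x)\|\le c.$$

Now sum (6), for small $\epsilon$, over all $Q\in\mathcal T$ with $y$ in the interior of $I_Q$. By (2) the sum of the left-hand sides is at most $c\,\epsilon$. Hence the number of these cubes is bounded by a constant $N$.

*In the second step we count the vertices.* Set $J=(2j+1)(2^d+2)$. We claim that if almost every $y$ lies in at most $h$ intervals of a subtree $\mathcal T'$, then $\mathcal T'$ has at most $J^h$ vertices. For $h=0$ the subtree is empty.

For $h\ge1$ choose a vertex of $\mathcal T'$ whose interval reaches furthest to the left, and one whose interval reaches furthest to the right. The path between them has at most $2j+1$ vertices. Since adjacent intervals intersect, the intervals along this path cover all intervals of $\mathcal T'$. Removing the path leaves at most $(2j+1)(2^d+1)$ subtrees, and each satisfies the assumption with $h-1$. The claim follows by induction, and $h=N$ gives the lemma. $\square$

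We introduce the exponents

$$\gamma_1=p-1,\quad\pi_1=\frac{d}{d+p-1},\qquad\gamma_i=\frac pi,\quad\pi_i=\frac{d-1}{d-1+p/i}\quad(2\le i\le d-1),$$

and we set $\pi_i^*=\max\{\pi_1,\dots,\pi_i\}$. The $\gamma_i$ are strictly decreasing in $i$.

If $p<d+1$, then the $\pi_i$ are pairwise distinct. Indeed, they increase strictly for $i\ge2$, and $\pi_1=\pi_i$ means $p=i(d-1)/(i(d-1)-d)$. The right-hand side equals $4$ for $d=3$ and is at most $3$ for $d\ge4$.

**Lemma 3** *Let $Q$ have type $i\le d-1$.*

*a) $\sum_{Q'\in\mathcal D_s(Q)}e(Q')\le c\,2^{-s\gamma_i}e(Q)$ for all $s\ge0$.*

*b) If $i=1$ or $p<d+1$, then for every $\tau>0$ at most $c\,(e(Q)/\tau)^{\pi_i^*}$ dyadic cubes $Q'\subseteq Q$ satisfy $e(Q')\ge\tau$.*

**Proof.** We use induction on $i$. If $i=1$, all $2^{sd}$ cubes $Q'\in\mathcal D_s(Q)$ have type 1 and $e(Q')=2^{-s(d+p-1)}e(Q)$. Both claims follow.

Let $i\ge2$ and $b=d-1+p/i$. By Lemma 1 c), $\mathcal D_u(Q)$ contains at most $c\,2^{u(d-1)}$ cubes of type $i$, and each has indicator $e$ equal to $2^{-ub}e(Q)$. Every other dyadic subcube of $Q$ lies in a child of smaller type of one of these cubes. By Lemma 1 d) and the induction hypothesis, the sum in a) is at most

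$$c\sum_{u=0}^s2^{-u\gamma_i}\,2^{-(s-u)\gamma_{i-1}}\,e(Q)\le c\,2^{-s\gamma_i}e(Q).$$

For b) set $t=e(Q)/\tau$. If $t<1$ there is nothing to count. Otherwise the number of cubes is at most

$$c\sum_{u\ge0:\ 2^{ub}\le t}2^{u(d-1)}\big(t\,2^{-ub}\big)^{\pi_{i-1}^*}.$$

This geometric sum has ratio $2^{b(\pi_i-\pi_{i-1}^*)}\ne1$. So it is at most $c\max\{t^{\pi_{i-1}^*},t^{\pi_i}\}$. $\square$

The next lemma is a variant of the argument in Section 2.2 of Basu, Guo, Zhang and Zorin-Kranich (2021), who use it for oscillatory integrals. It rests on three known facts.

- The integral of a semialgebraic function with respect to some of its variables is definable in the structure $\mathbb R_{\rm an,exp}$ (Cluckers and Miller (2011), Theorem 1.3).
- This structure is o-minimal (van den Dries, Macintyre and Marker (1994)).
- For a function $H(\theta,y)$ on $\mathbb R^l\times\mathbb R$ definable in an o-minimal structure, the number of changes of monotonicity of $H(\theta,\cdot)$ is bounded uniformly in $\theta$ (Basu et al. (2021), Proposition 2.8).

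**Lemma 4** *Let $P,\tilde P,F$ be polynomials of degree at most $D$, and let $\|P-\tilde P\|_{\infty,Q}\le\delta$ on a cube $Q$. Then*

$$\|P_\#(F\lambda_Q)-\tilde P_\#(F\lambda_Q)\|\le c(d,D)\cdot\|F\|_{\infty,Q}\cdot\sup_y\lambda\{x\in Q:|P(x)-y|\le\delta\}.$$

**Proof.** By scaling we may assume $Q=[0,1]^d$. The left-hand side is the total variation of

$$H(y)=\int_QF(x)\big(I_{\{P(x)\le y\}}-I_{\{\tilde P(x)\le y\}}\big)\,dx.$$

The integrand is semialgebraic jointly in $x$, $y$ and the coefficients of the three polynomials. Hence $H$ changes monotonicity at most $c(d,D)$ times, and its variation is at most $c(d,D)\sup|H|$. Finally, the integrand vanishes unless $|P(x)-y|\le\delta$. $\square$

**Lemma 5** *Let $Q$ be a dyadic cube with side $\ell$, and let $P$ be a polynomial of degree at most $dM$ with $\|m-P\|_{\infty,Q}\le c\,\ell^p$. Then*

$$\|P_\#\mu_Q-m_\#\mu_Q\|\le c\big(\bar e(Q)+\lambda(Q)\,\ell^{p-1}\big).$$

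**Proof.** For a dyadic cube $Q'$ set

$$\kappa(Q')=\sup_y\lambda\{x\in Q':|m(x)-y|\le\ell_{Q'}^p\}.$$

Let $F_{Q'}$ be the Taylor polynomial of $f$ at $x_{Q'}$, so that $\|f-F_{Q'}\|_{\infty,Q'}\le c\,\ell_{Q'}^{p-1}$. Define

$$\nu_0=P_\#(F_Q\lambda_Q),\qquad\nu_s=\sum_{Q'\in\mathcal D_s(Q)}(P_{Q'})_\#(F_{Q'}\lambda_{Q'})\quad(s\ge1).$$

Then $\|\nu_0-P_\#\mu_Q\|\le c\lambda(Q)\ell^{p-1}$, and $\nu_s\to m_\#\mu_Q$ weakly.

On $Q'\in\mathcal D_s(Q)$ the maps defining $\nu_{s-1}$ and $\nu_s$ are both within $c\,\ell_{Q'}^p$ of $m$, and the weights differ by at most $c\,\ell_{Q'}^{p-1}$. So Lemma 4 gives

$$\|\nu_s-\nu_{s-1}\|\le c\sum_{Q'\in\mathcal D_s(Q)}\big(\kappa(Q')+\lambda(Q')\ell_{Q'}^{p-1}\big).$$

The total variation norm is lower semicontinuous under weak convergence. Consequently

$$\|P_\#\mu_Q-m_\#\mu_Q\|\le c\sum_{s\ge1}\sum_{Q'\in\mathcal D_s(Q)}\kappa(Q')+c\,\lambda(Q)\ell^{p-1}.\tag{7}$$

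If $|u^{(i)}|\ge A/2$ on an interval, then $\{|u-y|\le\delta\}$ has length at most $c(\delta/A)^{1/i}$ there (cf., e.g., Carbery, Christ and Wright (1999)). Applied on lines in the direction $v$ of Lemma 1 b), this gives $\kappa(Q')\le c\,e(Q')$ for every cube $Q'$ which is not flat. By Lemma 3 a), the double sum in (7) is therefore at most $c\,e(Q)$ if $Q$ is not flat. If $Q$ is flat, the left-hand side of (7) is at most $2\mu(Q)\le c\,e(Q)$.

This settles the case $p=d$, where $\bar e=e$. If $p>d$, then (2) gives in addition $\kappa(Q')\le c\,\ell_{Q'}^p$. So the double sum is also at most $c\,\ell^p\sum_s2^{s(d-p)}\le c\,\ell^p$. $\square$

### 3.2 Proof of Theorem 1

Set $\gamma=\gamma_{d-1}=\min\{p-1,p/(d-1)\}$. Since $p<d+1$, we have $\gamma<d$.

A maximal non-flat cube is either $[0,1]^d$ or a child of a flat cube. By Lemma 2, level $u$ contains at most $c(u+1)^N$ cubes which are flat or maximal non-flat. Each of them has $e\le2^{-ud}$. Lemma 3 a) yields

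$$\sum_{Q\in\mathcal D_j}e(Q)\le c\sum_{u=0}^j(u+1)^N\,2^{-ud}\,2^{-(j-u)\gamma}\le c\,2^{-j\gamma}.$$

Summing Lemma 5 over $Q\in\mathcal D_j$ bounds the error by $c(2^{-j\gamma}+2^{-j(p-1)})$. Since $2^{jd}\ge c\,n$, the assertion follows. $\square$

### 3.3 Proof of Theorem 2

Set $\pi=\pi_{d-1}^*$ in the first case of the theorem and $\pi=\pi_1$ in the second. We show that

$$\#\{Q\text{ dyadic}:\bar e(Q)\ge\tau\}\le c\,\tau^{-\pi}\quad(\tau>0).\tag{8}$$

*Case $p<d+1$.* A flat cube $Q$ contributes at most $(e(Q)/\tau)^\pi$ to the count. By Lemma 3 b), a maximal non-flat cube $Q$ together with its subcubes contributes at most $c(e(Q)/\tau)^\pi$. As in Section 3.2, the total is at most

$$c\,\tau^{-\pi}\sum_{u\ge0}(u+1)^N2^{-ud\pi}\le c\,\tau^{-\pi}.$$

*Case $p>(d-1)^2$.* Let $n_i(j)$ be the number of cubes of type $i$ in $\mathcal D_j$. A maximal cube of type $i$ is $[0,1]^d$ or a child of a cube of larger type. Hence Lemma 1 c) gives, for $2\le i\le d-1$,

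$$n_i(j)\le c\,2^{j(d-1)}+c\sum_{u<j}\sum_{i'>i}n_{i'}(u)\,2^{(j-u)(d-1)}.$$

By Lemma 2 and downward induction, $n_i(j)\le c(j+1)^{N+d}2^{j(d-1)}$ for $2\le i\le d$.

On a cube $Q$ of type 1 the values of $m$ lie in an interval of length $cA(Q)\ell_Q$. So (2) implies $\ell_Q^{d-1}\le cA(Q)$, that is, $e(Q)\le c\,\ell_Q^p$. By Lemma 3 b), a maximal cube $Q$ of type 1 together with its subcubes contributes at most $c(\ell_Q^p/\tau)^{\pi_1}$. A cube $Q$ of any other type contributes at most $(\ell_Q^p/\tau)^{\pi_1}$. The total is at most

$$c\,\tau^{-\pi_1}\sum_{j\ge0}(j+1)^{N+d}\,2^{j(d-1-p\pi_1)}.$$

The series converges, because $p\pi_1>d-1$ is equivalent to $p>(d-1)^2$. This proves (8).

Let $\tau$ be the largest value of $\bar e$ in the final partition. By Lemma 1 d), the largest value in the current partition never increases. So each of the $n'$ cubes that were split has $\bar e\ge\tau$, and (8) gives $\tau\le c\,n^{-1/\pi}$.

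The final partition has at most $n$ cubes, each with side at most $2^{-j_0}\le c\,n^{-1/d}$. By (3) and Lemma 5 the error is at most

$$c\,n\tau+c\,n^{-(p-1)/d}\le c\,n^{-(1/\pi-1)}+c\,n^{-(p-1)/d}.$$

Since $1/\pi_1-1=(p-1)/d$ and $1/\pi_i-1=p/(i(d-1))$ for $i\ge2$, the proof is complete. $\square$

### 3.4 Proof of Theorem 3

Suppose that $m_0,m_1\in\mathcal G$ agree at all points which the design selects for $m_0$. Then both functions produce the same data. For one of them the error is therefore at least

$$\tfrac12\|(m_1)_\#\mu-(m_0)_\#\mu\|\ge\tfrac12\int\big(\Gamma(m_1)-\Gamma(m_0)\big)\,d\mu,\tag{9}$$

where $\Gamma:\mathbb R\to[0,1]$ is any measurable function.

Our pairs depend on a parameter $a\ge1$. They are $(p,c)$-smooth and $(d,c)$-smooth with $c$ independent of $a$ and $n$. The suprema of their output densities tend to zero as $a\to\infty$, uniformly in $n$ and in the design. Multiplying both functions by $C/c$ does not change the left-hand side of (9), and for a fixed large $a$ it puts them into $\mathcal G$. We suppress this factor.

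Let $\psi:\mathbb R\to[0,1]$ be infinitely differentiable, equal to $1$ on $[-\frac14,\frac14]$ and equal to $0$ outside $(-\frac12,\frac12)$. For a cube $S$ set $\psi_S(x)=\prod_i\psi\big((x^{(i)}-x_S^{(i)})/\ell_S\big)$. We write $h=2^{-j}$.

**Proof of a).** Choose $j$ minimal with $2^{jd}\ge2n$. Set

$$m_0(x)=a\,x^{(1)},\qquad m_1=m_0+h^p\sum_Q\psi_Q,$$

where the sum is over those $Q\in\mathcal D_j$ whose interior contains no design point for $m_0$. These are at least half of all cubes.

For large $a$ we have $\partial m_1/\partial x^{(1)}\ge a/2$, so both output densities are at most $2\max f/a$. Both functions map the slab $\{ih<x^{(1)}<(i+1)h\}$ into the interval $(aih,a(i+1)h)$. Let $\Gamma(y)$ be the fractional part of $y/(ah)$. Then

$$\int\big(\Gamma(m_1)-\Gamma(m_0)\big)\,d\mu=\frac1{ah}\int(m_1-m_0)\,d\mu\ge c\,h^{p-1},$$

which proves a).

**Proof of b).** Set $r=d-1$ and $\theta=1-1/r$, and write $x=(x^{(1)},x')$ with $x'\in\mathbb R^r$. The assumption on $p$ reads $p<r^2/(r-1)$. So we can fix $\eta\in(0,1/(2p)]$ such that $q=p(1+\eta)$ satisfies

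$$\theta<r/q<1.$$

We will add the power $a(x^{(1)}-t)^r$ to a function of $x'$ which is built like the example of Whitney (1935). The construction contains a large constant $\Lambda$, which is fixed in the fourth step, before $a$ is chosen. The constants $c_2,\dots,c_7$ below do not depend on $\Lambda$, $a$ or $j$.

*In the first step we construct the function of $x'$.* Set

$$\Delta_l=\tfrac12(1-2^{-\eta})\,2^{-l-\eta\min\{l,j-l\}}\quad(0\le l\le j).$$

Start with $[0,1]$ at level $0$. For $l=1,\dots,j$ remove from each interval of level $l-1$ its open middle part of length $\Delta_l$, which we call a *gap*. The total length removed is at most $1/2$. So the intervals of level $l$ have a common length in $[2^{-l-1},2^{-l}]$. Moreover

$$2^{-1-\eta}\le\Delta_{l+1}/\Delta_l\le2^{-1+\eta},\qquad\Delta_l\le2^{-l}\le c\,(\Delta_l^p)^{1/q}.\tag{10}$$

Put $\epsilon=h^{p-1}/\Lambda$ and $\rho=\epsilon h=h^p/\Lambda$. Since $\eta p\le p-1$, we have $\epsilon2^{-l}\le c_2\Delta_l^p/\Lambda$. Define $\phi$ by $\phi(0)=0$ and

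$$\phi'(x)=\epsilon+\sum_{\text{gaps }(u,v)}\Big(\frac{(x-u)(v-x)}{v-u}\Big)_+^{p-1},$$

and set $V(x')=\sum_{i=1}^r2^{i-1}\phi(x'^{(i)})$.

The summand belonging to a gap of length $\Delta$ is $\Delta^{p-1}$ times a copy of $(z(1-z))_+^{p-1}$ rescaled to that gap. The gaps are disjoint. Hence $V$ is $(p,c)$-smooth and $(d,c)$-smooth, with $c$ independent of $j$ and $\Lambda$.

Let $\beta_0=\int_0^1(z(1-z))^{p-1}dz$ and $b=2^{p(1-\eta)}$, so that $b>2^r$. Over a gap of level $l$ the function $\phi$ increases by $\epsilon\Delta_l+\beta_0\Delta_l^p$. Over every interval of level $l$ it increases by the same amount $S_l$, and (10) gives

$$S_l\le\epsilon2^{-l}+\beta_0\sum_{l'>l}2^{l'-l-1}\Delta_{l'}^p\le\Big(\frac{c_2}\Lambda+\frac{\beta_0}{b-2}\Big)\Delta_l^p.$$

A product of $r$ intervals of level $l$ is called a *box* of level $l$. Its image under $V$ is an interval of length $(2^r-1)S_l$. The images of the $2^r$ boxes of level $l$ inside one box of level $l-1$ are consecutive translates by $S_l+\epsilon\Delta_l+\beta_0\Delta_l^p$. Their mutual distances are thus at least $\beta_0\Delta_l^p-(2^r-2)S_l$. Since $b>2^r$, we obtain for large $\Lambda$:

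$$\text{the images of distinct boxes of level $l$ have length}\le c_3\Delta_l^p\text{ and distance}\ge c_4\Delta_l^p.\tag{11}$$

At level $j$ their length is at most $2^r\rho$.

Let $\mathcal S$ be any set of boxes of level $j$. Put

$$\chi=\sum_{S\in\mathcal S}\psi_S,\qquad\delta=\frac{\rho}{4\|\psi'\|_\infty}\le\rho,\qquad W=V+\delta\chi.$$

Every first order partial derivative of $W$ is at least $\epsilon/2$.

*In the second step we show that*

$$\lambda\{x'\in[0,1]^r:|W(x')-y|\le w\}\le c\,w^{r/q}\quad(y\in\mathbb R,\ w>0),\tag{12}$$

*where $c$ may depend on $\Lambda$, but not on $j$ or $\mathcal S$.*

Enlarge each interval of level $l$ by $\Delta_l$ on both sides, within $[0,1]$. Let $U_l$ be the union of the enlarged intervals, so that $[0,1]=U_0\supseteq U_1\supseteq\dots\supseteq U_j$.

On the added pieces we have $\phi'\le\epsilon+\Delta_l^{p-1}$. So on an enlarged box of level $l$, the function $W$ stays within $c\Delta_l^p$ of the image of the original box under $V$. By (11), if $w\le\Delta_l^p$, the set in (12) meets at most $c$ enlarged boxes of level $l$. These boxes have sides of length at most $c\,2^{-l}$.

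A point of $[0,1]\setminus U_{l+1}$ lies in a gap, at distance more than $\Delta_{l+1}$ from both of its ends. There $\phi'\ge c\Delta_l^{p-1}$. Also, $\chi$ vanishes if one of its arguments is such a point.

We may assume $w\le\Delta_0^p$. Let $l^*\le j$ be maximal with $w\le\Delta_{l^*}^p$. For $l<l^*$ consider the part of the set in (12) where all coordinates lie in $U_l$ and at least one lies outside $U_{l+1}$. The function $W$ is increasing in that coordinate. Integrating over it first and using (10), we bound the volume of this part by

$$c\,w\,\Delta_l^{1-p}\,2^{-l(r-1)}\le c\,w\,(\Delta_l^p)^{r/q-1}.\tag{13}$$

It remains to consider the part where all coordinates lie in $U_{l^*}$. If $l^*<j$, its volume is at most $c\,2^{-l^*r}\le c\,w^{r/q}$. If $l^*=j$, its volume is at most $c\,(w/\epsilon)h^{r-1}$, which obeys (13) with $l=j$. Since $r/q<1$, the right-hand sides of (13) grow geometrically in $l$, and their sum over $l\le l^*$ is at most $c\,w^{r/q}$. This proves (12).

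*In the third step we define the two functions.* Let $t\in[h/2,1-h/2]$. With $u=x^{(1)}-t$ set

$$m_\sigma(x)=V(x')+T_\sigma(u),\qquad T_\sigma(u)=a\,u^r+\sigma\delta\,\chi(x')\,\psi(u/h)\quad(0\le\sigma\le1).$$

The polynomial $au^r$ has degree $d-1$, so it does not affect the smoothness constants. Since $\delta\le h^p$, the functions $m_0$ and $m_1$ are $(p,c)$-smooth and $(d,c)$-smooth.

The function $\psi(u/h)$ is constant for $|u|\le h/4$, and $\delta\le h^{r+1}$. Hence for all $j$ beyond some fixed $j_1$ and all $u\ne0$,

$$|T_\sigma'(u)|\ge\tfrac12ar|u|^{r-1},\qquad|T_\sigma''(u)|\le c_5a|u|^{r-2},\qquad|T_\sigma(u)-T_\sigma(0)|\le2a|u|^r.\tag{14}$$

It follows that the image of Lebesgue measure under $T_\sigma$ has a density bounded by $c\,a^{-1/r}|y-T_\sigma(0)|^{-\theta}$. So the density of $m_1(X)$ at $y$ is at most

$$c\,a^{-1/r}\int_{[0,1]^r}|y-W(x')|^{-\theta}\,dx'\le c\,a^{-1/r},$$

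where we have used (12) and $\theta<r/q$. The choice $\mathcal S=\emptyset$ gives the same bound for $m_0(X)$.

*In the fourth step we show that, if $\mathcal S$ contains at least half of the boxes of level $j$, then*

$$\|(m_1)_\#\mu-(m_0)_\#\mu\|\ge c\,h^{p/r}.\tag{15}$$

Let $v_S=\min_SV$ and $R=c_4\Delta_j^p/3$. By (11) the numbers $v_S$ are at least $3R$ apart. The ratio $R/\rho$ is a fixed multiple of $\Lambda$, so we may assume $(2^r+2)\rho\le R/2$.

Define a continuous piecewise linear function $\Gamma$ as follows. For each $S\in\mathcal S$ it rises from $0$ to $1$ on $[v_S-\rho,v_S+(2^r+2)\rho]$, stays equal to $1$ up to $v_S+R$, and falls to $0$ on $[v_S+R,v_S+2R]$. Elsewhere it is zero.

Fix $S\in\mathcal S$ and $x'\in S$. Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ agrees with $\Gamma$ on $[v_S-R,v_S+R]$ and is constant on each side of this interval. Then $\Gamma_1$ is nondecreasing, $|\Gamma_2|\le1$, and $\Gamma_2$ vanishes on $[v_S-R,v_S+R]$. For $k=1,2$ set

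$$E_k(x')=\int_{-h/2}^{h/2}\big(\Gamma_k(V(x')+T_1(u))-\Gamma_k(V(x')+T_0(u))\big)\,f(t+u,x')\,du.$$

Since $m_1\ge m_0$, we have $E_1(x')\ge0$. Suppose that $\chi(x')=1$, which holds on a fraction at least $2^{-r}$ of $S$. If $a|u|^r\le\rho$, then $|u|\le h/4$ (for $j\ge j_1$), and both arguments of $\Gamma_1$ lie in the interval on which it rises. They differ by $\delta$. Hence

$$E_1(x')\ge c_6\,\delta\,a^{-1/r}\rho^{-\theta}.$$

For $E_2$ we differentiate with respect to $\sigma$ and integrate by parts in $u$:

$$E_2(x')=-\delta\chi(x')\int_0^1\!\int_{-h/2}^{h/2}\Gamma_2\big(V(x')+T_\sigma(u)\big)\,\frac{\partial}{\partial u}\Big(\frac{\psi(u/h)f(t+u,x')}{T_\sigma'(u)}\Big)\,du\,d\sigma.$$

There are no boundary terms, because $\psi(\pm\frac12)=0$ and the factor $\Gamma_2$ vanishes unless $a|u|^r\ge R/2$. By (14) and the Lipschitz continuity of $f$, the derivative in the integrand is bounded by a constant multiple of $1/(a|u|^r)$. Therefore

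$$|E_2(x')|\le c_7\,\delta\,a^{-1/r}R^{-\theta}.$$

Now fix $\Lambda$ so large that $c_7R^{-\theta}\le2^{-r-1}c_6\rho^{-\theta}$, and then fix $a$. We get

$$\int_S(E_1+E_2)\,dx'\ge c\,\lambda(S)\,\delta\rho^{-\theta}\ge c\,\lambda(S)\,h^{p/r}.$$

The boxes in $\mathcal S$ have total volume at least $2^{-r-1}$, and $m_1=m_0$ outside the sets $(t-h/2,t+h/2)\times S$. Summing over $S\in\mathcal S$ gives (15).

*In the fifth step we choose $j$, $t$ and $\mathcal S$.* In both cases below, $\mathcal S$ consists of those boxes $S$ of level $j$ for which $(t-h/2,t+h/2)\times S$ contains none of the design points selected for $m_0$. Then $m_0$ and $m_1$ agree at all these points.

For an adaptively chosen design take $t=1/2$, and let $j\ge j_1$ be minimal with $2^{jr}\ge2n$. At most $n$ of the $2^{jr}$ boxes are excluded. So (9) and (15) give

$$R_n^{\rm ad}\ge c\,h^{p/r}\ge c\,n^{-p/(d-1)^2}.$$

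For a fixed design let $j\ge j_1$ be minimal with $2^{jd}\ge2n$. One of the $2^j$ slabs $\{ih<x^{(1)}<(i+1)h\}$ contains at most $nh\le2^{jr}/2$ design points. Take $t=(i+\frac12)h$ for this slab. Again at most half of the boxes are excluded, and

$$R_n^{\rm fix}\ge c\,h^{p/r}\ge c\,n^{-p/(d(d-1))}.\qquad\square$$
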